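# Finding Proof Repair Configurations for Algebraic (Co)datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof repair tool ports a development from an old type to a new one once it has a *configuration*, which amounts to an isomorphism of initial algebras or of final coalgebras. Existing tools find configurations only for a few kinds of change. We determine when this search can be automated completely. Our setting is Martin-Löf type theory with function extensionality, and our types are unindexed, uniformly recursive, and declared by finite sums and products over type parameters. For purely inductive types, it is decidable whether a configuration uniform in the parameters exists, and one can be synthesized when it does. The same holds for purely coinductive types without parameters. For coinductive types with a single parameter the problem is $\Sigma^0_1$-complete, even if the old type is fixed and the change adds one constructor to its declaration.

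## 1 Introduction

A verified library often outlives the datatypes it was written for. Type-theoretic proof repair [24, 27] moves such a library from an old type to a new one in two stages. The tool first obtains a *configuration*, which presents both types through the same constructors and eliminator. It then rewrites programs and proofs along that configuration.

Plante, Paul, Viola, Kavvos, and Ringer [23] identified configurations with isomorphisms of initial algebras, and used final coalgebras to extend them to coinductive types. This says what the first stage must produce, and leaves open whether a tool can produce it. PUMPKIN Pi [24] has four search procedures, each for one kind of change, and otherwise asks the user for the configuration. For inductive types, Altenkirch and Swierstra raised the underlying isomorphism problem two decades ago [3, 26].

We answer the question for algebraic declarations: finitely many mutually recursive types, built by finite sums and products from each other and from type parameters. The answer shows that **the duality between inductive and coinductive repair stops at search**.

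| Does a configuration exist? | No parameters | One or more parameters |
|---|---|---|
| Inductive | decidable | decidable |
| Coinductive | decidable | $\Sigma^0_1$-complete |

Configurations must be uniform in the parameters, but may otherwise use every construction of the type theory. Our declarations have no function fields, indices, or non-uniform recursion, and do not mix induction with coinduction.

#### Contributions

- We show that two inductive types have a configuration exactly when they have equally many shapes of each weight, where the counts may be infinite. This gives a decision and synthesis procedure (Theorem 3.3).
- We show that two coinductive types without parameters have a configuration exactly when their spaces of values are homeomorphic, and that this is decidable (Theorem 4.7).
- We prove that one parameter makes the coinductive problem undecidable (Theorem 5.8). Thus no search procedure for the coinductive configurations of [23] is both complete and terminating.

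### Motivation

The types $\mathsf{List}(A+B)$ and $\mathsf{List}\,A\times\mathsf{List}\,B$ can store $i$ elements of $A$ and $j$ elements of $B$ in $\binom{i+j}{i}$ ways and in one way, respectively. So no configuration relates them uniformly in $A$ and $B$. Now add to each the summand

$$\mathbb N\times A\times B\times\mathsf{List}\,A\times\mathsf{List}\,B .$$

The counts become infinite exactly where they differed, and a configuration appears. A complete procedure has to detect equivalences of this kind and prove them correct.

For coinductive types, counting finite values is insufficient. Write

$$\mathsf{Col}(W,F)=\nu X.\;F+W\times X$$

for possibly infinite lists of $W$s that end, if at all, in an $F$. The types $\mathsf{Col}(A,2)$ and $2\times\mathsf{Col}(A,1)$ have the same finite values. They are inequivalent, because the first has one infinite shape and the second has two. A configuration must preserve both counts and limits, and we will use the two constraints together to encode a computation.

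### Type Theory, Notation, and Conventions

Let $\mathsf T$ be intensional Martin-Löf type theory with $0$, $1$, $+$, $\mathbb N$, $\Sigma$, $\Pi$, identity types, universes, and function extensionality. We write $\simeq$ for type equivalence, $\cong$ for homeomorphism, and $\mathsf{PA}$ for Peano arithmetic. Products of types are often written by juxtaposition. The metatheory is classical, with enough Grothendieck universes to interpret $\mathsf T$. The proofs have not been machine-checked.

## 2 Configurations via Shapes

We first state the problem and extract an invariant that every configuration preserves.

**Definition 2.1 (Declaration).** A *declaration* with parameters $a_1,\dots,a_k$ and sorts $X_1,\dots,X_n$ consists of a polynomial $p_X\in\mathbb N[a_1,\dots,a_k,X_1,\dots,X_n]$ for each sort $X$, and a distinguished sort. We regard $p_X$ as a sum of monomials, called the *constructors* of $X$.

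For types $A=(A_1,\dots,A_k)$, the declaration defines a functor $P_A$ on $n$-tuples of types. Its *datatype* is the distinguished component of the homotopy-initial algebra of $P_A$. Its *codatatype* is that component of the homotopy-final coalgebra.

**Definition 2.2 (Shapes).** A *shape* is a well-sorted tree of constructors. Shapes of a datatype are finite, and shapes of a codatatype may be infinite. We write $\operatorname{Sh}(C)$ for the set of shapes of $C$. The *weight* $w(s)\in(\mathbb N\cup\{\infty\})^k$ counts the occurrences of each parameter in $s$.

For a codatatype, a *cylinder* is the set of shapes that extend a given finite tree with holes. The cylinders generate a compact metrizable topology, in which every clopen set is a finite disjoint union of cylinders.

Both kinds of type can be constructed in $\mathsf T$. Coding finite shapes by numbers, the datatype has the container form [1]

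$$(s:\operatorname{Sh}(C))\times\prod_j\big(\mathsf{Fin}\,w_j(s)\to A_j\big).\tag{1}$$

The codatatype is the distinguished component of the limit [2]

$$\lim\big(1\leftarrow P_A1\leftarrow P_A^21\leftarrow\cdots\big).\tag{2}$$

Any other implementation with the same universal property is equivalent to these.

Suppose that a group of sorts does not mention the others. A coalgebra map into the whole system is then a map into that group, together with a map into the rest over it. So final coalgebras can be formed one group at a time, with earlier sorts treated as constants.

**Definition 2.3 (Configuration Problem).** Write $\mathsf T\vdash C\simeq D$ if $\mathsf T$ has a closed term of type

$$(A_1\,\dots\,A_k:\mathsf{Type})\to C\,A\simeq D\,A .$$

The *configuration problem* asks whether this holds, given two datatypes or two codatatypes.

For any signature presenting $C$ in the sense of [23], this is equivalent to the existence of a configuration between $C$ and $D$, uniformly in $A$. A configuration induces an equivalence, and conversely the (co)inductive structure of $C$ transports along an equivalence [23, Proposition 2.4 and Section 4.4].

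**Proposition 2.4 (Configurations Preserve Shapes).** *If $\mathsf T\vdash C\simeq D$, there is a weight-preserving bijection $\operatorname{Sh}(C)\to\operatorname{Sh}(D)$. For codatatypes it can be taken to be a homeomorphism.*

*Proof.* Let $\mathcal E$ be the topos of sheaves on compact metrizable zero-dimensional spaces, with finite clopen partitions as covers. These spaces embed fully faithfully in $\mathcal E$, and the embedding preserves finite coproducts and countable limits. Evaluation at the one-point space preserves coproducts and limits of sheaves.

Let $I$ be the category with objects $0,\dots,k$ and an arrow $j\to0$ for each $j\ge1$. The Grothendieck topos $\mathcal E^I$ interprets $\mathsf T$, with identity types as diagonals [14]. Interpret $A_j$ as the diagram with value $2$ at $j$ and value $1$ elsewhere. The given term becomes an isomorphism of diagrams $C\,A\to D\,A$.

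The constructions (1) and (2) are computed objectwise. At $0$ they give shapes. At $j$ they give shapes with a bit at every occurrence of $a_j$. In case (2), these objects are represented by the corresponding compact spaces.

The component at $0$ is therefore a bijection of shapes, and a homeomorphism in case (2). The fibre of the arrow $j\to0$ over $s$ has $2^{w_j(s)}$ points. The isomorphism identifies corresponding fibres, so it preserves each $w_j$. ∎

To construct terms of $\mathsf T$, we use three standard facts.

**Lemma 2.5 (Reasoning in Arithmetic).**

1. *If $\mathsf{PA}$ proves $\forall x\exists y\,\psi(x,y)$ with $\psi$ primitive recursive, then $\mathsf T$ has a closed term of type $(x:\mathbb N)\to(y:\mathbb N)\times\psi(x,y)$.*
2. *Presburger arithmetic is decidable, and $\mathsf{PA}$ proves its true sentences. Its definable sets are the semilinear sets, that is, the finite unions of linear sets $b+\mathbb Nv_1+\dots+\mathbb Nv_r$.*
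3. *From a context-free grammar one can compute a Presburger formula defining the vectors of letter counts of its words, and $\mathsf{PA}$ proves this formula correct.*

*Proof.* Part 1 is the $\Pi^0_2$-conservativity of $\mathsf{PA}$ over Heyting arithmetic [12], followed by the interpretation of the latter in $\mathsf T$. Part 2 is Presburger's theorem together with [13]. Part 3 is Parikh's theorem [21]. Its proof reads the formula off finitely many bounded derivations and verifies it by induction on finite trees, which $\mathsf{PA}$ can do. ∎

## 3 Searching for Inductive Configurations

For a sort $X$ and $m\in\mathbb N^k$, let $\#X(m)\in\mathbb N\cup\{\infty\}$ be the number of finite shapes of sort $X$ and weight $m$. We show that every true identity $\#C=\#D$ is provable in $\mathsf{PA}$, and then turn the proof into a configuration. For a power series $h$, we write $h(m)$ for its coefficient at $a^m$.

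### 3.1 From Shapes to Algebraic Series

**Lemma 3.1 (Separating the Infinite Counts).** *From a declaration one can compute a finite system $y=f(a,y)$ of the form*

$$y_l=\sum_j\alpha_{lj}a_j+\sum_{l',l''}\beta_{ll'l''}\,y_{l'}y_{l''}\qquad(\alpha_{lj},\beta_{ll'l''}\in\mathbb N),$$

*with a variable $y_X$ for each sort $X$, together with constants $c_X\in\mathbb N\cup\{\infty\}$ and semilinear sets $I_X\subseteq\mathbb N^k\setminus\{0\}$. The system has a unique solution in power series without constant terms, and $\mathsf{PA}$ proves*

$$\#X(0)=c_X,\qquad \#X(m)=\infty\ \text{ for } m\in I_X,\qquad \#X(m)=y_X(m)\ \text{ for all other } m.$$

*Proof.* Introduce auxiliary sorts so that every constructor is either a leaf $a_j$ or a product of at most two sorts. This does not change the counts of the original sorts.

In a shape of nonzero weight, descend from the root for as long as exactly one child has nonzero weight. The descent ends at a leaf $a_j$, or at a binary node with two children of nonzero weight. The part passed over is a one-hole context of weight zero.

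Hence the series $Y_l$ counting shapes of nonzero weight satisfy a system of the displayed form, with coefficients in $\mathbb N\cup\{\infty\}$ and $0\cdot\infty=0$. Each coefficient, and each $c_X$, is the cardinality of a regular set of finite trees. The pumping lemma computes these cardinalities and verifies them in $\mathsf{PA}$.

Regard the nonzero terms of this system as the productions of a grammar. By induction on $m_1+\dots+m_k$, the number $Y_l(m)$ is a sum over the finitely many derivation trees with letter counts $m$. Each tree contributes the product of the coefficients it uses.

Thus $Y_X(m)=\infty$ exactly when some such derivation uses an infinite coefficient. The words with such a derivation form a context-free language, so Lemma 2.5(3) supplies $I_X$. Outside $I_X$, nothing changes if the infinite coefficients are replaced by $0$. This replacement gives $f$. ∎

### 3.2 Certifying Equal Counts

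We must now compare two algebraic series on a semilinear set, although they may differ elsewhere. We use Lipshitz's dimension argument [19] to obtain a finite certificate.

**Lemma 3.2 (Vanishing Is Provable).** *Let $h$ be the difference of two components of the solution in Lemma 3.1. If $h$ vanishes on a linear set $b+\mathbb Nv_1+\dots+\mathbb Nv_r$, then $\mathsf{PA}$ proves that it does.*

*Proof.* Work in the ring $\mathcal R=\mathbb Q[[a]][a_1^{-1},\dots,a_k^{-1}][[z_1,\dots,z_r]]$, with the derivations $\partial_j=\partial/\partial a_j$ and $\theta_i=z_i\,\partial/\partial z_i$. Put $\mathbf 1=(1,\dots,1)$ and

$$G=a^{-b-\mathbf 1}\,h\prod_{i=1}^r(1-z_ia^{-v_i})^{-1}.$$

The coefficient of $a^{-\mathbf 1}$ in $G$ is $F(z)=\sum_n h(b+\sum_i n_iv_i)\,z^n$. We need a proof that $F=0$.

*A finite presentation.* The determinant $\Delta=\det(\mathrm{Id}-\partial f/\partial y)$ has constant term $1$, so it is invertible in $\mathcal R$. In the polynomial ring $B=\mathbb Q[a,z,\bar a,y,d,e]$, let $J$ be the ideal generated by

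$$a_j\bar a_j-1,\qquad y_l-f_l,\qquad d\Delta-1,\qquad e_i(1-z_i\bar a^{v_i})-1 .$$

There is an evident map $B\to\mathcal R$ that kills $J$ and has $G$ in its image.

The derivations lift to $B$. For $y$, use $\partial_jy=d\cdot\operatorname{adj}(\mathrm{Id}-\partial f/\partial y)\,\partial f/\partial a_j$. For $\bar a$, $d$, and $e$, use the formula for the derivative of an inverse. Each lifted derivation raises degree by at most a constant.

The Jacobian of the generators of $J$ with respect to $(\bar a,y,d,e)$ is block triangular and invertible modulo $J$. So $B/J$ has Krull dimension at most $k+r$. The polynomials of degree at most $M$ therefore span a space of dimension $O(M^{k+r})$ modulo $J$.

*A differential equation.* Fix $i$. There are $(M+1)^{k+r+1}$ expressions $z^\alpha\theta_i^\ell\partial^\beta G$ with all exponents at most $M$, and their lifts have degree $O(M)$. For large $M$ they are linearly dependent modulo $J$. This gives

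$$\sum_\beta L_\beta\,\partial^\beta G=0,\qquad L_\beta=\sum_\alpha z^\alpha P_{\alpha\beta}(\theta_i),\tag{3}$$

where the polynomials $P_{\alpha\beta}$ are not all zero.

Choose $\beta$ componentwise minimal with $L_\beta\ne0$. Every other $\gamma$ with $L_\gamma\neq0$ has $\gamma_j>\beta_j$ for some $j$. The coefficient of $a^{-\mathbf 1-\beta}$ in $\partial^\gamma G$ then contains the factor

$$(-\beta_j)(-\beta_j+1)\cdots(\gamma_j-\beta_j-1)=0.$$

In $\partial^\beta G$ that coefficient is $\pm\beta!\,F$. Extracting it from (3) gives $L_\beta F=0$.

*A finite check.* Suppose that $F\neq0$, and let $z^n$ be its lexicographically least monomial. Let $\alpha$ be lexicographically least with $P_{\alpha\beta}\ne0$. The coefficient of $z^{n+\alpha}$ in $L_\beta F$ is $P_{\alpha\beta}(n_i)F(n)$. So $n_i$ is a root of a fixed nonzero polynomial. Doing this for every $i$ leaves finitely many candidates for $n$, and evaluation shows that $F(n)=0$ for each.

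This argument can be carried out in $\mathsf{PA}$. All the series have primitive recursive coefficients. Equation (3) follows from the ring laws, the Leibniz rule, and one explicit polynomial identity witnessing membership in $J$. The dimension count only shows that this identity exists, and need not be formalized. ∎

### 3.3 Connecting Counts and Configurations

**Theorem 3.3 (Inductive Search Is Decidable).** *For datatypes $C$ and $D$ with any number of parameters, $\mathsf T\vdash C\simeq D$ if and only if $\#C=\#D$. This condition is decidable, and a configuration can be computed whenever it holds.*

*Proof.* Necessity is Proposition 2.4. Conversely, suppose that $\#C=\#D$, and apply Lemma 3.1 to the union of the two declarations. Then $c_C=c_D$ and $I_C=I_D$, and $y_C-y_D$ vanishes on the complement of $I_C$. That complement is a finite union of linear sets. By Lemmas 2.5(2) and 3.2, $\mathsf{PA}$ proves $\#C=\#D$.

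Define the *index* of a shape as the number of shapes with the same sort and weight and a smaller code. It is primitive recursive, and a shape of a given sort is determined by its weight and index. Now $\mathsf{PA}$ proves that every $C$-shape has a $D$-shape of the same weight and index, and conversely. Lemma 2.5(1) gives mutually inverse, weight-preserving maps in $\mathsf T$. By (1), these give $\mathsf T\vdash C\simeq D$.

The counts are computable by Lemma 3.1. Search in parallel for a weight where they differ and for a derivation of $\mathsf T\vdash C\simeq D$. Exactly one search succeeds. ∎

## 4 Dualizing Search: Codata without Parameters

Throughout this section $k=0$. We describe cylinders by monomials, show that homeomorphism of monomials is Presburger-definable, and give a test that recognizes a formula defining it.

### 4.1 Stable Monomials

Put the declarations of $C$ and $D$ side by side. A sort is empty exactly when its component of $P^n1$ is empty, where $n$ is the number of sorts. Delete these sorts and the constructors that mention them. If this deletes $C$ or $D$, the problem is settled.

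A remaining sort has one shape exactly when every sort reachable from it has one constructor. Its type is then contractible, and we give it a single nullary constructor instead. By (2), these changes preserve the types up to equivalence in $\mathsf T$. Now every sort is nonempty, and the isolated shapes are exactly the finite ones.

For a monomial $m$ in the sorts, let $|m|$ be the corresponding product of shape spaces. For a sum $u$ of monomials, let $|u|$ be the disjoint union. Unfolding a summand $Xm$ into $p_Xm$ partitions $|Xm|$ into cylinders.

**Definition 4.1 (Stable Monomials).** A monomial is *perfect* if one of its sorts has no finite shape. Draw an edge from $X$ to $Y$ when $Y$ occurs in a non-perfect summand of $p_X$. A sort is *recurrent* if it lies on a cycle. A monomial is *stable* if it is perfect or is a possibly empty product of recurrent sorts.

Obtain $q_X$ from $p_X$ by repeatedly unfolding non-recurrent sorts in non-perfect summands. This terminates because those sorts lie on no cycle. The result is a sum of stable monomials with $|q_X|=|X|$.

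A *step* replaces a summand $Xm$ by the summands of $q_Xm$, and an *expansion* is the result of finitely many steps. We say that $m$ *reaches* $n$, written $n\preceq m$, if $n$ is a summand of an expansion of $m$. Write $m\approx_0n$ if each reaches the other or both are perfect.

Steps preserve stability, and perfect monomials reach only perfect monomials. Every clopen subset of $|u|$ is a union of summands of some expansion of $u$. From now on, monomials are stable unless stated otherwise.

**Lemma 4.2 (Reachability).**

1. *Every step from $m$ has a summand $n$ with $n\approx_0m$.*
2. *Reachability is a well-quasi-order on non-perfect monomials.*
3. *Reachability is Presburger-definable, provably in $\mathsf{PA}$.*

*Proof.* A non-perfect sort reaches $1$ by following a finite shape. So a non-perfect monomial reaches all its divisors, and Dickson's lemma gives part 2.

If $X$ is recurrent, follow its cycle and reduce all other factors to $1$. This shows that some summand of $q_X$ reaches $X$, which gives part 1 for non-perfect $m$. The perfect case is immediate.

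For part 3, take terminals $X^{\rm in}$ and $X^{\rm out}$ for each sort. Use the productions $S\to\varepsilon$, $S\to X^{\rm in}XS$, $X\to X^{\rm out}$, and $X\to m$ for each summand $m$ of $q_X$. The letter counts of this grammar are the pairs related by reachability. Apply Lemma 2.5(3). ∎

### 4.2 Profiles

**Definition 4.3 (Admissible Relations and Profiles).** Let $\approx$ be an equivalence relation containing $\approx_0$. For classes $\pi$ and $\rho$, write $\pi\le\rho$ if a member of $\rho$ reaches a member of $\pi$. A *fork* is a monomial $m$ with a step that has at least two summands $\approx m$. A class *splits* if it contains a fork. The relation is *admissible* if:

- **(A1)** whenever $m\approx m'$ and $n\preceq m$, some $n'\preceq m'$ has $n'\approx n$;
- **(A2)** the relation $\le$ is antisymmetric;
- **(A3)** every member of a splitting class reaches a fork in that class.

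The *profile* of a sum $u$ consists of the down-set generated by the classes of its summands, together with the number of summands in each maximal class of that down-set that does not split.

For an admissible relation, the classes form a well-partial-order by Lemma 4.2(2), and steps preserve profiles by Lemma 4.2(1).

The relation $\approx_0$ is admissible. The only point to check is (A3) for the perfect class. The space of a perfect monomial has at least two points, and a step that separates them is taken at a fork.

**Lemma 4.4 (Equal Profiles Give Equivalences).** *If $u$ and $v$ have the same profile for an admissible relation, then $|u|\cong|v|$. If that relation is Presburger-definable, $u=q_C$, and $v=q_D$, then $\mathsf T\vdash C\simeq D$.*

*Proof.* We first prove a matching property. If $u=m_1+\dots+m_r$ and $v$ have the same profile, then some expansion of $v$ can be written as $v_1+\dots+v_r$, where $v_i$ has the profile of $m_i$.

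Suppose that $\pi$ is strictly below the class of $n$, or equals that class and splits. By (A1) or (A3), and by Lemma 4.2(1), some expansion of $n$ has one summand $\approx n$ and another summand in $\pi$. Repeating this yields any number of summands in $\pi$.

We can therefore expand $v$ until it has distinct summands $n_i\approx m_i$. For the maximal non-splitting classes this uses the equality of counts, and the $n_i$ exhaust those classes. Attach each remaining summand to an $n_i$ in a maximal class at or above its own. If the two classes are equal, that class splits. The resulting sums $v_i$ have the required profiles.

Now build successive clopen partitions of $|u|$ and $|v|$, with a profile-preserving bijection between their blocks. At an even stage $j$, expand every left block into cylinders whose holes have depth at least $j$. Make these cylinders the new blocks, and subdivide the right blocks by the matching property. At odd stages, exchange the sides. Both spaces are then the limit of the same tower of finite sets of blocks.

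Suppose finally that $\approx$ is Presburger-definable. Equality of profiles is then primitive recursive, and (A1)–(A3) and Lemma 4.2(1) are true Presburger sentences. So $\mathsf{PA}$ proves the matching property, which has the form required by Lemma 2.5(1). The tower can thus be defined by recursion in $\mathsf T$. On each side, this tower and the tower (2) are cofinal in each other, so their limits are equivalent. ∎

In particular, every admissible relation is contained in homeomorphism of monomials.

**Lemma 4.5 (Homeomorphism Is Admissible).** *Homeomorphism of monomials is admissible and Presburger-definable. For this relation, homeomorphic sums have equal profiles.*

*Proof.* Homeomorphism is a congruence on the free commutative monoid of all monomials. Every congruence on a finitely generated free commutative monoid is semilinear [9]. This gives definability. The relation contains $\approx_0$ by Lemma 4.4.

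Let $p\in|u|$. Among the cylinders around $p$ that arise in expansions of $u$, choose one, $m$, whose $\approx_0$-class is minimal. A clopen set $U$ with $p\in U\subseteq|m|$ is a union of summands of an expansion of $m$. The summand containing $p$ is $\approx_0m$ by minimality. Hence $U$ has the $\approx_0$-profile of $m$, and $U\cong|m|$.

Thus all sufficiently small clopen neighbourhoods of $p$ have the same homeomorphism class. Call it the *germ* of $p$. Every $|n|$ contains a point whose germ is the class of $n$: expand its holes fairly, always following a summand $\approx_0n$. So the germs occurring in $|u|$ are exactly the classes reachable from summands of $u$. Homeomorphisms preserve germs, which proves (A1).

If $n\preceq m$ and $|n|\not\cong|m|$, then $m+n$ and $m$ have the same $\approx_0$-profile. So $|m+n|\cong|m|$. Two distinct classes that were each below the other would both be homeomorphic to their sum. This proves (A2).

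Next, $m$ reaches a fork in its own class exactly when $|m|$ has two points whose germ is that class. A fork supplies two such points. Conversely, given two such points, take steps until they are separated. By (A2), the cylinders containing them stay in the class, so the last step is taken at a fork. The condition on points is invariant under homeomorphism, which proves (A3).

It follows that each member of a non-splitting class has exactly one point with that germ. The numbers in a profile therefore count points with given germs, and the whole profile is a topological invariant. ∎

### 4.3 Connecting Profiles and Configurations

Lemma 4.5 shows that a defining formula exists. The next lemma lets us find one.

**Lemma 4.6 (Recognizing Homeomorphism).** *An admissible relation equals homeomorphism if and only if no relation obtained by merging two of its classes is admissible.*

*Proof.* Homeomorphism is the largest admissible relation, so its classes cannot be merged.

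Let $\approx$ be a smaller admissible relation. The down-sets of a well-partial-order are well-founded under inclusion. So we can choose distinct homeomorphic $\approx$-classes $\pi,\rho$ for which the down-set $L$ they generate is minimal.

This is the only pair of distinct homeomorphic classes in $L$. Indeed, any such pair generates $L$, by minimality. If $\pi$ and $\rho$ are incomparable, the pair must be $\{\pi,\rho\}$. If $\rho<\pi$, the pair must contain $\pi$. A third class homeomorphic to $\pi$ would then form, with $\rho$, a pair that omits $\pi$.

Let $\approx'$ merge $\pi$ and $\rho$. On the monomials in $L$, which are closed under reachability, it coincides with homeomorphism. Its other classes are classes of $\approx$. So (A1) and (A3) hold inside $L$ by Lemma 4.5, and outside $L$ by admissibility of $\approx$.

Two classes that are each below the other lie both inside $L$ or both outside it. Hence (A2) follows in the same way, and $\approx'$ is admissible. ∎

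**Theorem 4.7 (Coinductive Search without Parameters Is Decidable).** *For codatatypes $C$ and $D$ without parameters, $\mathsf T\vdash C\simeq D$ if and only if $\operatorname{Sh}(C)\cong\operatorname{Sh}(D)$. This condition is decidable, and a configuration can be computed whenever it holds.*

*Proof.* Necessity is Proposition 2.4, and sufficiency follows from Lemmas 4.5 and 4.4.

Given a Presburger formula, one Presburger sentence says that it defines an admissible relation and that no merger of two classes is admissible. Enumerate formulas until this sentence is true. By Lemmas 4.5 and 4.6, the enumeration stops at a definition of homeomorphism. Use it to compare the profiles of $q_C$ and $q_D$. If they agree, Lemma 4.4 supplies the term. ∎

## 5 The Limits of Search: Codata with a Parameter

We encode a counter machine using three parameters $t,x,y$, and then simulate the three parameters with one.

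### 5.1 Sliding

The type $\mathsf{Col}(W,F)$ unfolds to $F+W\,\mathsf{Col}(W,F)$ and respects equivalences in $F$. We need one further law, an instance of the rolling rule [4].

**Lemma 5.1 (Sliding).** *In $\mathsf T$, $\ \mathsf{Col}(W,F+G)\simeq G+\mathsf{Col}(W,F+WG)$.*

*Proof.* Put $PX=G+X$ and $QX=F+WX$. Let $(L,o)$ and $(L',o')$ be final coalgebras of $PQ$ and $QP$. After distributing products over sums, the claim is $L\simeq PL'$.

Finality gives coalgebra maps $f:(QL,Qo)\to(L',o')$ and $g:(PL',Po')\to(L,o)$. Both $Pf\circ o:L\to PL'$ and $Qg\circ o':L'\to QL$ are again coalgebra maps. Uniqueness gives $g\circ Pf\circ o=\mathrm{id}$ and $f\circ Qg\circ o'=\mathrm{id}$. Finally,

$$Pf\circ o\circ g=P(f\circ Qg\circ o')=\mathrm{id}.\qquad∎$$

### 5.2 From Machines to Codata

Fix a deterministic two-counter machine whose set of eventually halting *snapshots* $(s,i,j)$ is $\Sigma^0_1$-complete [20]. Here $s$ is a state and $i,j$ are the counter values.

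Choose $N$ large enough to assign distinct numbers below $N$ to the states and to three *tags*. Put $u=x^N$ and $v=y$, and encode a snapshot $c=(s,i,j)$ as $[c]=x^su^iv^j$. Let $S$ range over $\{u,v\}$, $\{u\}$, and $\{v\}$. Call the tags $\tau_S$, and let $\sigma_S$ be the sum of the elements of $S$.

**Definition 5.2 (Tiles).** Define finite sets $\mathcal G_S\subseteq\mathbb N[x,y]$ as follows, where $r\in\{u,v\}$ names a counter.

- If $s$ increments $r$ and goes to $s'$, put $x^s+x^{s'}r$ in $\mathcal G_{\{u,v\}}$.
- Suppose that $s$ tests $r$, going to $s'$ on zero and otherwise decrementing and going to $s''$. Put $x^s+x^{s'}$ in $\mathcal G_{\{u,v\}\setminus\{r\}}$, and put $x^sr+x^{s''}$ in $\mathcal G_{\{u,v\}}$.
- If $s$ is a halting state, put $x^s$ in $\mathcal G_{\{u,v\}}$.
- For each $S$, put $x^{\tau_S}$ in $\mathcal G_S$.

A *tile* is a product $mg$, where $g\in\mathcal G_S$ and $m$ is a monomial in the elements of $S$. Let $\Lambda\subseteq\mathbb Z[x,y]$ be the additive group generated by the tiles.

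**Lemma 5.3 (Tiles Detect Halting).** *The machine halts from $c$ if and only if $[c]\in\Lambda$.*

*Proof.* The tiles are the sums $[c']+[c'']$ for machine steps $c'\to c''$, the codes of snapshots in a halting state, and monomials with a tag. The alternating sum of the tiles along a halting run from $c$ is $[c]$.

Conversely, define an additive map $\mathbb Z[x,y]\to\mathbb Z/2$ that sends the codes of divergent snapshots to $1$ and all other monomials to $0$. By determinism it kills every tile. So it kills $[c]$ whenever $[c]\in\Lambda$. ∎

**Definition 5.4 (The Types $C_R$).** For $R\in\mathbb N[x,y]$, let $C_R$ be the codatatype declared as follows, where $E$ abbreviates $\sum_SE_S$:

$$\begin{aligned}
Q_{S,g}&=g+t\,Q_{S,g}\qquad(g\in\mathcal G_S), & H_R&=R+E+t\,H_R,\\
E_S&=\textstyle\sum_{g\in\mathcal G_S}Q_{S,g}+\sigma_SE_S, & Z&=E+Z,\\
C_R&=Z+H_R+C_R .
\end{aligned}$$

Each equation defines a $\mathsf{Col}$ type over previously defined sorts. The old type will be $C_0$. The new type will be $C_{[c]}$, whose declaration has one more constructor.

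**Lemma 5.5 (Halting Gives a Configuration).** *If $[c]\in\Lambda$, then $\mathsf T\vdash C_0\simeq C_{[c]}$.*

*Proof.* Let $mg$ be a tile with $g\in\mathcal G_S$, and put $G=m\,Q_{S,g}$. Then $G\simeq mg+tG$. Unfolding $E_S$ enough times gives $E\simeq E'+G$ for some type $E'$. By sliding,

$$\begin{aligned}
H_{R+mg}&\simeq\mathsf{Col}(t,\,R+E'+mg+G)\\
&\simeq G+\mathsf{Col}(t,\,R+E'+mg+tG)\;\simeq\;G+H_R .
\end{aligned}$$

Sliding with $W=1$ gives $Z\simeq G+Z$. Hence $Z+H_{R+mg}\simeq Z+H_R$, and so $C_{R+mg}\simeq C_R$ for every $R$.

Write $[c]+U=V$, where $U$ and $V$ are finite sums of tiles. Then $C_{[c]}\simeq C_{[c]+U}\simeq C_V\simeq C_0$. ∎

The converse must account for arbitrary homeomorphisms.

**Lemma 5.6 (A Homeomorphism Gives Halting).** *If a homeomorphism $\varphi:\operatorname{Sh}(C_{[c]})\to\operatorname{Sh}(C_0)$ preserves the weights of finite shapes, then $[c]\in\Lambda$.*

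*Proof.* Each constructor mentions at most one sort, so shapes are paths. The finite paths are dense and are exactly the isolated points. Every infinite path eventually loops at one sort. Call it an *$H$-point* if that sort is $H_R$.

The $H$-points are exactly the points with both of these properties:

1. For every $n$, some neighbourhood contains no finite shape of $t$-weight below $n$.
2. Every neighbourhood contains finite shapes of arbitrarily large $y$-weight.

An $H$-point has both. Finite paths and loops at $Q_{S,g}$ fail the second. Loops at $E_S$, $Z$, or $C_R$ fail the first, because a path can leave these loops and terminate without a further $t$.

Choose an $H$-point $p$ of $C_{[c]}$. Then $\varphi(p)$ is an $H$-point of $C_0$. The sort $H_R$ is first entered along a path of weight zero. So these points lie in cylinders that we may identify, with their weights, with $\operatorname{Sh}(H_{[c]})$ and $\operatorname{Sh}(H_0)$.

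Choose a clopen neighbourhood $U$ of $p$ in the first cylinder such that $\varphi(U)$ lies in the second. Let $V$ and $V'$ be the complements of $U$ and $\varphi(U)$ in these cylinders.

For a subset $K$ of either cylinder, let $\|K\|\in\mathbb Z[[t,x,y]]$ count its finite shapes by weight. This is well defined because every loop reachable from $H_R$ has nonzero weight. We have $\|U\|=\|\varphi(U)\|$, while the series of the whole cylinders differ by $[c]/(1-t)$. Therefore

$$\frac{[c]}{1-t}=\|V\|-\|V'\|.\tag{4}$$

The clopen sets $V$ and $V'$ omit the $H$-points. Each is thus a finite disjoint union of finite shapes, cylinders ending at some $Q_{S,g}$, and cylinders ending at some $E_S$. The series of these pieces are, respectively,

$$\text{a monomial},\qquad\frac{t^jm\,g}{1-t},\qquad\frac{t^jm\sum_{g\in\mathcal G_S}g}{(1-t)(1-\sigma_S)},$$

where $m$ is a monomial in the elements of $S$.

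After multiplying (4) by $1-t$, every term is a polynomial in $t$. Setting $t=1$ gives

$$[c]=\sum_S\sum_{g\in\mathcal G_S}\Big(\alpha_{S,g}+\frac{\beta_S}{1-\sigma_S}\Big)g,\qquad\alpha_{S,g},\beta_S\in\mathbb Z[S].\tag{5}$$

Compare the terms whose $x$-exponent is congruent to $\tau_S$ modulo $N$. Only the tag $g=x^{\tau_S}$ contributes, so its coefficient in (5) is zero. Hence $\beta_S/(1-\sigma_S)$ belongs to $\mathbb Z[S]$. Equation (5) now expresses $[c]$ as a finite integer combination of tiles. ∎

### 5.3 One Parameter Suffices

Write $\mathsf{Delay}\,F=\mathsf{Col}(1,F)$, and let $\widehat C_R(A)$ be $C_R$ instantiated at

$$t=A\times\mathsf{Delay}\,1,\qquad x=A\times\mathsf{Delay}(1+A),\qquad y=A\times\mathsf{Delay}\,A .$$

This is a codatatype with one parameter and three additional sorts. The shape space of each additional sort is a convergent sequence of isolated points, whose limit, $\mathsf{never}$, has weight zero.

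**Lemma 5.7 (Recovering Three Weights from One).** *A weight-preserving homeomorphism $\operatorname{Sh}(\widehat C_{[c]})\to\operatorname{Sh}(\widehat C_0)$ induces a homeomorphism $\operatorname{Sh}(C_{[c]})\to\operatorname{Sh}(C_0)$ that preserves the weights of finite shapes.*

*Proof.* A shape of $\widehat C_R$ is a shape $s$ of $C_R$ in which each parameter occurrence is decorated with a shape of the corresponding delay type. Decorating every occurrence with $\mathsf{never}$ gives a closed embedding $\iota:\operatorname{Sh}(C_R)\to\operatorname{Sh}(\widehat C_R)$.

Call a point of $\operatorname{Sh}(\widehat C_R)$ *balanced* if its weight is finite and equals its Cantor–Bendixson rank. We claim that the balanced points are exactly the $\iota(s)$ with $s$ finite.

Let $s$ be finite with weight $(m_t,m_x,m_y)$, and put $n=m_t+m_x+m_y$. The points over $s$ form a clopen product of $n$ convergent sequences. A point with $r$ decorations equal to $\mathsf{never}$ has rank $r\le n$ and weight at least $n$. When $r=n$, its weight is $n$. So it is balanced exactly when it is $\iota(s)$.

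If $s$ is infinite and has infinite total weight, so does every point over it. Otherwise $s$ loops at $C_R$ or $Z$. The only point over it then has weight zero and is not isolated. This proves the claim.

The given homeomorphism preserves the set of balanced points, and hence its closure. Finite shapes are dense, so that closure is the image of $\iota$. We obtain a homeomorphism $\operatorname{Sh}(C_{[c]})\to\operatorname{Sh}(C_0)$.

For finite $s$, the point $\iota(s)$ has weight $n$. In every sufficiently small neighbourhood of it, the least weight of an isolated point is $n+m_y$, and the greatest is $n+m_x+m_y$. These three numbers are preserved, and they determine $(m_t,m_x,m_y)$. ∎

**Theorem 5.8 (Coinductive Search Is Undecidable).** *For every $k\ge1$, the configuration problem for codatatypes with $k$ parameters is $\Sigma^0_1$-complete. Hardness holds for a fixed old declaration, with new declarations obtained by adding one constructor. For $k\ge3$, one may also require that every constructor mention at most one sort.*

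*Proof.* Derivations in $\mathsf T$ can be enumerated, so the problem is in $\Sigma^0_1$.

If the machine halts from $c$, then Lemmas 5.3 and 5.5 give $\mathsf T\vdash C_0\simeq C_{[c]}$. Instantiating such a term gives $\mathsf T\vdash\widehat C_0\simeq\widehat C_{[c]}$. This in turn implies that the machine halts from $c$, by Proposition 2.4 and Lemmas 5.7, 5.6, and 5.3.

The three conditions are therefore equivalent. This proves hardness for $k=1$, and the restricted form for $k=3$. Adding unused parameters gives the other cases. ∎

### 5.4 Discussion: Other Type Theories

Our arguments rule out configurations only through Proposition 2.4. The three theorems therefore hold for any recursively axiomatized extension of $\mathsf T$ that is sound in the toposes used there, such as $\mathsf T$ with uniqueness of identity proofs.

They also hold with the univalence axiom. In that case, replace the sheaf topos by the corresponding $\infty$-topos and use Shulman's interpretation [25]. The objects (1) and (2) are built from $0$-truncated objects by coproducts and limits, so they remain in the original topos and the proof applies.

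Our results do not cover excluded middle or choice, which can produce equivalences that are neither natural nor continuous.

## 6 Related Work

**Proof Repair.** Configurations and their search procedures are due to Ringer et al. [24], and were extended to quotients by Viola et al. [27]. Plante et al. [23] give the algebraic characterization and the coinductive configurations on which our problem rests. These works do not address whether the existence of a configuration is decidable.

**Isomorphisms of Recursive Types.** Altenkirch and Swierstra [3, 26] asked how to decide natural isomorphism of inductive types built from sums and products, and used the counting of inhabitants to distinguish them. Following Blass [6], Fiore [11] decided isomorphism over one inhabited generic recursive polynomial type. There, maps may fold and unfold the type but have no recursion principle, whereas ours may use all of $\mathsf T$. Das, De, and Kuznetsov [8] prove undecidability for equational theories of semirings with fixed points, which is a different question from the existence of an equivalence. We know of no earlier counterpart of Theorem 5.8. The sheaf model in Proposition 2.4 is a variant of Johnstone's topological topos [16].

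**Algebraic Series.** Equality of algebraic series in commuting variables with finite coefficients is classically decidable [18], and Balaji et al. [5] give complexity bounds. Closure properties of D-finite series [19] have been used to count under semilinear constraints, for instance by Bostan et al. [7]. Section 3 builds on these methods. It treats infinite counts and shows that every true identity yields a term of the type theory.

**Stone Spaces and Bisimulation.** Lemma 4.4 is a form of Vaught's back-and-forth argument, and profiles follow the structure theory of Hanf [15] and Pierce [22]. Our spaces can have infinitely many germs, so they go beyond Pierce's spaces of finite type. Esparza [10] used semilinear congruences to semidecide weak bisimilarity of basic parallel processes. We obtain a full decision procedure for our problem by adding the maximality test of Lemma 4.6, which adapts the pairwise reductions of de Jongh and Troelstra [17].

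## 7 Conclusion

For algebraic declarations in Martin-Löf type theory with function extensionality, configuration search can be made complete and terminating for inductive types, and for coinductive types without parameters. With one parameter, the coinductive search is as hard as the halting problem. A terminating tool for polymorphic codata must therefore restrict the changes it handles or ask the user for help.

Our positive results find some configuration, which need not be efficient or be the one the engineer intended. We have given no complexity bounds. Two decidability questions also remain: parameter-free types that mix induction with coinduction, and codata with one or two parameters in which each constructor mentions at most one sort.
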